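\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of Exact Reverse-Time Diffusion:\\ Exchanging One Gaussian Pair at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The denoising step of a diffusion model is meant to undo a noising step. \citet{mo} make this precise in discrete time. Given the initial data, a linear Gaussian forward process has an explicit pathwise reverse driven by independent noise, and this reverse yields the samplers of DDPM and SMLD. We prove their theorem by a single forward induction. Each step replaces two entries in a list of independent random vectors by two new independent entries, and the only calculation is the covariance of the new pair. No conditional distribution, density, projection or general existence theorem is needed. The same proof covers time-varying coefficients and shows that the positive-definiteness hypothesis of the theorem holds automatically.
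\end{abstract}

\section*{Introduction}

Denoising diffusion probabilistic models (DDPM) \citep{ho} and score-based models with Langevin dynamics (SMLD) \citep{se} corrupt data by Gaussian noise and generate samples by stepping backward. The backward step is often explained as a discretized reverse-time stochastic differential equation \citep{anderson,song}. That explanation leaves open whether the discrete recursion itself is reversed exactly.

\citet[Theorem 2]{mo} show that a linear Gaussian recursion has an explicit exact reverse once $x_0$ is given. They compute the conditional law of the forward noise, apply a Rosenblatt transform and evaluate its Jacobian. These steps concern one time only. For independence across times they invoke an adaptation of the existence theorem of \citet[Theorem 1]{dam}, which rests on separate lemmas for independence and for bijectivity.

Once the contribution of $x_0$ is subtracted, the reverse in question is the backward Markovian model of \citet{vk}. Its least-squares derivation \citep[see also][Chapter 5]{ksh} is the simplest earlier argument that we know. It projects each forward noise onto the span of the terminal state and the later noises. Two other derivations are available. \citet{gl} normalize the state and complete the system matrices to an orthogonal matrix, while \citet{rl} compare two factorizations of the inverse covariance of the whole path.

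This paper gives a proof that examines only one transition. Start with the independent inputs of the forward process. At time $t$, trade the old centered state and the forward noise for the new centered state and the backward noise. The trade is invertible and preserves independence, and the theorem follows by repeating it. This form of induction is borrowed. It is how \citet{kruskal} treated the mean and variance of a normal sample \citep[see][]{stigler}, and it is also used to prove Burke-type theorems \citep{sepp}. Our contribution is to apply it to the reversal theorem. The reverse formulas themselves are not new.

Section \ref{sec:rotation} illustrates the trade for DDPM, and Section \ref{sec:def} recalls what an exact reverse must satisfy. Section \ref{sec:main} derives the DDPM step, states the general theorem and compares the proofs. The whole proof is in Appendix \ref{app:proof}, which does not depend on the DDPM illustration.

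\section{The DDPM Forward Step as a Rotation}\label{sec:rotation}

Throughout, $x_0,u_1,\dots,u_T$ are mutually independent random vectors in $\mathbb R^n$ with $u_t\sim\cN(0,I)$. The law of $x_0$ is arbitrary. For $\beta_t\in(0,1)$ and $\alpha_t=1-\beta_t$, the DDPM forward process is
\begin{equation}\label{eq:ddpm}
x_t=\sqrt{\alpha_t}\,x_{t-1}+\sqrt{\beta_t}\,u_t,\qquad 1\le t\le T.
\end{equation}
Write $\bar\alpha_t=\alpha_1\cdots\alpha_t$, $\bar\alpha_0=1$, and
\[
\epsilon_t=\frac{x_t-\sqrt{\bar\alpha_t}\,x_0}{\sqrt{1-\bar\alpha_t}},\qquad
c_t=\sqrt{\frac{\alpha_t(1-\bar\alpha_{t-1})}{1-\bar\alpha_t}},\qquad
s_t=\sqrt{\frac{\beta_t}{1-\bar\alpha_t}}.
\]
Then $c_t^2+s_t^2=1$. For $t\ge2$, equation \eqref{eq:ddpm} is the first row of the rotation
\begin{equation}\label{eq:rotation}
\begin{pmatrix}\epsilon_t\\ z_t\end{pmatrix}
=\begin{pmatrix}c_tI&s_tI\\-s_tI&c_tI\end{pmatrix}
\begin{pmatrix}\epsilon_{t-1}\\ u_t\end{pmatrix},
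\end{equation}
and the second row defines the backward noise $z_t$. A rotation takes two independent standard Gaussian vectors to two independent standard Gaussian vectors. This is the trade described above.

\section{Requirements for an Exact Reverse}\label{sec:def}

We use the notion of \citet[Definition 1]{mo}.

\begin{definition}\label{def:exact}
Continuously differentiable maps $H_t$ and $R_t$, $2\le t\le T$, form an exact reverse of a forward process given $x_0$ if the backward noises $v_t=H_t(x_t,x_0,u_t)$ have the following properties.
\begin{enumerate}[label=(\roman*)]
\item We have $x_{t-1}=R_t(x_t,x_0,v_t)$, and for each fixed $x_0$ the map $(x_{t-1},u_t)\mapsto(x_t,v_t)$ is a bijection.
\item The vectors $v_t$ and $x_j$ are independent whenever $j\ge t$.
\item The vectors $v_2,\dots,v_T$ are mutually independent.
\end{enumerate}
\end{definition}

Our backward noises take values in the open cube $(0,1)^n$, so the bijection in (i) is onto $\mathbb R^n\times(0,1)^n$. Properties (ii) and (iii) can be read unconditionally or conditionally on $x_0$. We obtain both readings, because conditioning on $x_0$ amounts to taking $x_0$ constant, which is allowed.

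\section{Exact Reversal of DDPM and of General Linear Diffusions}\label{sec:main}

\subsection{The DDPM Denoising Step}

Inverting \eqref{eq:rotation} gives $u_t=s_t\epsilon_t+c_tz_t$. With this substitution, \eqref{eq:ddpm} becomes
\begin{equation}\label{eq:ddpmrev}
x_{t-1}=\frac1{\sqrt{\alpha_t}}\left(x_t-\frac{\beta_t}{\sqrt{1-\bar\alpha_t}}\,\epsilon_t\right)
-\sqrt{\frac{1-\bar\alpha_{t-1}}{1-\bar\alpha_t}\,\beta_t}\;z_t .
\end{equation}
At $t=1$ the same formula holds without its last term, since $\epsilon_1=u_1$. Replacing $\epsilon_t$ by a network estimate $\epsilon_\theta(x_t,t)$, and $-z_t$ by a fresh standard Gaussian vector, gives Algorithm 2 of \citet{ho} with their posterior variance. The exactness of \eqref{eq:ddpmrev} is a special case of the theorem below.

\subsection{The General Linear Process}

Consider
\begin{equation}\label{eq:forward}
x_t=A_tx_{t-1}+B_tu_t,\qquad 1\le t\le T,
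\end{equation}
where $A_t,B_t\in\mathbb R^{n\times n}$ and the matrices $A_1,\dots,A_T$ and $B_1$ are invertible. Set
\[
\bar A_t=A_t\cdots A_1,\qquad
\Sigma_1=B_1B_1^\top,\qquad
\Sigma_t=A_t\Sigma_{t-1}A_t^\top+B_tB_t^\top .
\]
Every $\Sigma_t$ is positive definite by this recursion, so we may define
\[
K_t=B_t^\top\Sigma_t^{-1},\qquad C_t=I-B_t^\top\Sigma_t^{-1}B_t .
\]
Let $\Phi$ be the standard normal distribution function, applied to each coordinate.

\begin{theorem}\label{thm:main}
For $2\le t\le T$ the matrix $C_t$ is positive definite. Let $C_t=L_tL_t^\top$ be its Cholesky factorization, and define
\begin{align}
H_t(x_t,x_0,u)&=\Phi\bigl(L_t^{-1}[\,u-K_t(x_t-\bar A_tx_0)\,]\bigr),\label{eq:H}\\
\psi_t(x_t,x_0,v)&=K_t(x_t-\bar A_tx_0)+L_t\Phi^{-1}(v),\label{eq:psi}\\
R_t(x_t,x_0,v)&=A_t^{-1}\bigl(x_t-B_t\psi_t(x_t,x_0,v)\bigr).\label{eq:R}
\end{align}
These maps are smooth, and $\psi_t(x_t,x_0,\cdot)$ is a bijection from $(0,1)^n$ onto $\mathbb R^n$. The noise $v_t=H_t(x_t,x_0,u_t)$ is uniform on $(0,1)^n$ and satisfies $u_t=\psi_t(x_t,x_0,v_t)$. The maps $H_t,R_t$ form an exact reverse of \eqref{eq:forward} given $x_0$. Moreover, $(v_2,\dots,v_t)$ is independent of $(x_0,x_t,\dots,x_T)$.
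\end{theorem}

\begin{proof}
See Appendix \ref{app:proof}.
\end{proof}

\begin{remark}[Strength of the statement]
For constant invertible $A$ and $B$ we have $\bar A_t=A^t$ and $\Sigma_t=\sum_{k=0}^{t-1}A^kBB^\top(A^\top)^k$. Theorem \ref{thm:main} then gives Theorem 2 of \citet{mo} with the same formulas. Their matrix $\Sigma_{u_t|\tilde x}$ is $C_t$, and its positive definiteness is now a conclusion rather than a hypothesis. The time-varying extension that they state in a remark is also included, with no rank condition on $B_2,\dots,B_T$.
\end{remark}

\begin{remark}[Comparison with earlier proofs]
The proof of \citet{mo} uses the Gaussian conditioning formula, a change of variables for densities and an external existence theorem. None of these is used here. Behind that theorem, \citet[Lemma 1]{dam} first separate a backward noise from the current state and all later forward noises. They then express the later backward noises through those variables and factor the joint law repeatedly. Here mutual independence is the induction hypothesis itself.

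The least-squares derivation identifies two spans of future variables, splits the resulting span orthogonally and evaluates a projection onto it. We keep its residual and its covariance identities, but omit these three steps. This saving is smaller than the saving over \citet{mo}. Unlike \citet{gl} and \citet{rl}, we need no state normalization, orthogonal completion or covariance matrix of the whole path. The two identities \eqref{eq:cov} that remain are themselves immediate consequences of the theorem, so they are part of what any proof must establish.
\end{remark}

\begin{remark}[The classical special case]
For $n=1$ and $A_t=B_t=1$,
\[
\Phi^{-1}(v_t)=\sqrt{\frac{t}{t-1}}\left(u_t-\frac{u_1+\dots+u_t}{t}\right).
\]
These are Helmert's variables up to sign, and Appendix \ref{app:proof} reduces essentially to the induction of \citet{kruskal}.
\end{remark}

For DDPM we have $A_t=\sqrt{\alpha_t}\,I$ and $B_t=\sqrt{\beta_t}\,I$. Hence $\Sigma_t=(1-\bar\alpha_t)I$, $L_t=c_tI$ and $v_t=\Phi(z_t)$, so \eqref{eq:R} is \eqref{eq:ddpmrev}.

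For SMLD with noise levels $0=\sigma_0<\sigma_1<\dots<\sigma_T$, we have $A_t=I$ and $B_t=(\sigma_t^2-\sigma_{t-1}^2)^{1/2}I$. Hence $\Sigma_t=\sigma_t^2I$ and $L_t=(\sigma_{t-1}/\sigma_t)I$. With $\epsilon_t=(x_t-x_0)/\sigma_t$ and $z_t=\Phi^{-1}(v_t)$, formula \eqref{eq:R} reads
\[
x_{t-1}=x_t-\frac{\sigma_t^2-\sigma_{t-1}^2}{\sigma_t}\,\epsilon_t
-\frac{\sigma_{t-1}}{\sigma_t}\sqrt{\sigma_t^2-\sigma_{t-1}^2}\;z_t .
\]
The same two replacements as for DDPM turn this into the ancestral sampler of \citet{song}.

\section*{Conclusion}

Given its initial data, a linear Gaussian diffusion has an exact reverse because each forward step is an invertible exchange of one independent Gaussian pair for another. Invertibility gives the pathwise reverse and the positive definiteness of $C_t$. Repeating the exchange gives all the independence statements. As in \citet{mo}, exactness refers to the true $x_0$ and the true terminal state. We make no claim about the errors caused by estimating $x_0$ or approximating the terminal law.

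\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Put $e_t=x_t-\bar A_tx_0$. Then $e_1=B_1u_1$, and for $t\ge2$,
\begin{equation}\label{eq:exchange}
e_t=A_te_{t-1}+B_tu_t,\qquad w_t:=u_t-K_te_t .
\end{equation}
The linear map $(e_{t-1},u_t)\mapsto(w_t,e_t)$ is invertible: solve the second equation for $u_t$, then the first for $e_{t-1}$.

We show by induction that $e_t\sim\cN(0,\Sigma_t)$ and that the entries of the list
\[
\cS_t=(x_0,\;w_2,\dots,w_t,\;e_t,\;u_{t+1},\dots,u_T)
\]
are mutually independent. This is clear for $\cS_1=(x_0,B_1u_1,u_2,\dots,u_T)$. Suppose it holds at $t-1$. Then $(e_{t-1},u_t)$ is a centered nondegenerate Gaussian vector, and so is its invertible image $(w_t,e_t)$. By \eqref{eq:exchange}, $\Cov(e_t)=\Sigma_t$ and $\Cov(u_t,e_t)=B_t^\top$. Hence
\begin{equation}\label{eq:cov}
\Cov(w_t,e_t)=B_t^\top-K_t\Sigma_t=0,\qquad
\Cov(w_t)=\Cov(w_t,u_t)=I-K_tB_t=C_t .
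\end{equation}
Thus $w_t\sim\cN(0,C_t)$ is independent of $e_t$, and $C_t$ is positive definite by nondegeneracy. The pair $(w_t,e_t)$ is a function of $(e_{t-1},u_t)$, so it is also independent of the rest of $\cS_{t-1}$. Replacing the old pair by the new one therefore keeps the entries mutually independent. The resulting list is $\cS_t$, which completes the induction.

By \eqref{eq:H}, $v_t=\Phi(L_t^{-1}w_t)$. The map $w\mapsto\Phi(L_t^{-1}w)$ is a smooth diffeomorphism from $\mathbb R^n$ onto $(0,1)^n$, and it takes $\cN(0,C_t)$ to the uniform law. So $v_t$ is uniform, the maps \eqref{eq:H}--\eqref{eq:R} are smooth, and $\psi_t(x_t,x_0,\cdot)$ is the inverse of $H_t(x_t,x_0,\cdot)$. For fixed $x_0$, each $x_s$ is a translate of $e_s$. The invertibility of \eqref{eq:exchange} therefore makes $(x_{t-1},u_t)\mapsto(x_t,v_t)$ a bijection, with inverse $u_t=\psi_t(x_t,x_0,v_t)$ and $x_{t-1}=R_t(x_t,x_0,v_t)$. This is (i).

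Finally, $v_2,\dots,v_t$ are functions of $w_2,\dots,w_t$ respectively, while $x_0,x_t,\dots,x_T$ are functions of the other entries of $\cS_t$. This proves the last assertion of the theorem, and hence (ii). Taking $t=T$ gives (iii). \qed

\end{document}
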